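\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage,microtype}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\extreals}{\overline{\reals}}
\newcommand{\cl}[1]{\mathrm{cl}(#1)}
\newcommand{\inter}[1]{\mathrm{int}(#1)}
\newcommand{\effdom}[1]{\mathrm{effdom}(#1)}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\st}{~:~}

\begin{document}
\title{How Many Parameters Do Extended Subgradients Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A convex function from $\reals^d$ to $\reals\cup\{\pm\infty\}$ has an extended subgradient wherever it is finite, but extended subgradients depend on $\binom d2+1$ real parameters rather than $d$.
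  This paper determines how many of these parameters a single convex function can need, measured by the Hausdorff dimension of a family that contains an extended subgradient at each such point.
  For $d\geq2$ the answer is exactly $\max\{d,\binom{d-2}{2}+2\}$, so $d$ parameters always suffice if and only if $d\leq5$.
  The worst case is attained by a function that is continuous on a compact domain.
  For writing a convex function as a supremum of affine extended functions, the corresponding answer is $\binom{d-1}{2}+1$.
  The upper bounds come from a refinement of the Ewald--Larman--Rogers theorem.
  In particular, for $1\leq r\leq d-2$, the directions of the $r$-dimensional faces of a convex body in $\reals^d$ have dimension at most $r(d-r-2)+1$, and this is sharp.
\end{abstract}
\vskip2em

\section{Introduction}
A convex function can fail to have a subgradient on the boundary of its domain.
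\citet{waggoner2021linear} repairs this with \emph{linear extended functions}, which map $\reals^d$ to $\extreals=\reals\cup\{\pm\infty\}$ and are linear as far as the arithmetic of $\extreals$ permits.
He shows that a convex $g$ has such a function as a subgradient wherever $g$ is finite, and that $g$ is a supremum of their affine counterparts.
The same objects were found independently by \citet{dudik2022convex} as the points of \emph{astral space}.

Waggoner also identifies the price: a linear extended function takes up to $\binom d2+1$ parameters to specify.
None of these functions can be dispensed with altogether, since each is its own only extended subgradient at the origin.
But a single $g$ needs just one subgradient for each point of a $d$-dimensional domain.
Once $g$ is fixed, can its subgradients be drawn from a $d$-dimensional family, as in the finite-valued theory?

We will see that in general they cannot.
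The basic ingredient is a nested radical,
\[ g(z_1,z_2)=-\sqrt{z_2+\sqrt{z_1}}\,, \]
taken to be $\infty$ where a radicand is negative.
Its only extended subgradient at the origin is
\[ f(z_1,z_2)=\begin{cases} -\infty\cdot\sign(z_1) & z_1\neq0\\ -\infty\cdot\sign(z_2) & z_1=0.\end{cases} \]
Longer radicals force longer chains of directions.
We will place a rotated radical on $\reals^{d-2}$ over each of uncountably many points of a parabola, and join them all into one continuous convex function on $\reals^d$.
Convexity puts no restriction on how fast the rotation varies along the parabola.

The construction spends two dimensions on the parabola, and the harder question is whether a cleverer one could need more parameters.
We show that none can.
The exact worst-case counts, for subgradients (Theorem \ref{thm:subgrad}) and for suprema (Theorem \ref{thm:sup}), are as follows.
\begin{center}\small
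\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccccccc|c}
  $d$ & 2&3&4&5&6&7&8& any $d\geq2$\\ \hline
  all linear extended functions & 2&4&7&11&16&22&29& $\binom d2+1$\\
  subgradients needed by one $g$ & 2&3&4&5&8&12&17& $\max\{d,\binom{d-2}2+2\}$\\ \hline
  all affine extended functions & 4&7&11&16&22&29&37& $\binom{d+1}2+1$\\
  needed to write one $g$ as a supremum & 1&2&4&7&11&16&22& $\binom{d-1}2+1$
\end{tabular}
\end{center}
Each entry is a dimension in the space of parameters, and is the same for Hausdorff dimension and packing dimension.
Thus for $d\geq5$, knowing $g$ and choosing its subgradients optimally saves exactly $2d-4$ parameters in the worst case.

The closest earlier results of which I am aware concern one point at a time.
For example, \citet[Section 16.1]{dudik2022convex} show that a minimizer at infinity can be forced to have the maximum rank $d$.
The nested radical plays the analogous role for subgradients.
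Large rank does not itself force a large family, however.
Any semialgebraic convex function, including a nested radical, needs at most $d$ parameters (Section \ref{sec:subgrad}).

\paragraph{Faces of convex bodies.}
The upper bounds reduce to a classical question: in how many directions can the flat pieces of a convex surface point?
\citet{ewald1970directions} proved that the directions of $r$-dimensional convex subsets of the boundary of a convex body in $\reals^d$ have $\sigma$-finite $r(d-r-1)$-dimensional Hausdorff measure.
A single facet, meaning a face of dimension $d-1$, attains this exponent.
For us facets are harmless, as there are only countably many, and we need the right exponent for the subsets that lie in no facet.

The two extreme cases are understood.
For $r=1$ the exponent remains $d-2$, and \citet[Theorem A]{fu2017kinematic} prove that bound for Minkowski content, jointly with the normal vector.
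For $r=d-2$ the exponent is $1$, and \citet{pavlica2007directions} show that the set is even countably rectifiable.
Theorem \ref{thm:faces} gives the sharp exponent $r(d-r-2)+1$ for all $1\leq r\leq d-2$.
I do not know of an earlier proof of this upper bound for $2\leq r\leq d-3$.\footnote{\citet{zalgaller1972directions} extended the Ewald--Larman--Rogers theorem to other sets of singular directions. As I recall, he also showed that the directions of $r$-dimensional faces can have dimension above the naive count $d-r-1$. I have not been able to consult that paper, and the example in Theorem \ref{thm:faces}(2) may overlap with his.}

\paragraph{Preliminaries.}
We write $|x|$ for the Euclidean norm and $B$ for the closed unit ball.
A \emph{convex body} is a compact convex set with nonempty interior.
We use the conventions $0\cdot\infty=0$ and $\sup\emptyset=-\infty$.
A function $g:\reals^d\to\extreals$ is convex if its epigraph is, and $\effdom g=\{x\st g(x)<\infty\}$.

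Given orthonormal $v_1,\dots,v_t\in\reals^d$, with $0\leq t\leq d$, and a vector $w$ orthogonal to all of them, let $f=[v_1,\dots,v_t;w]$ denote the function
\[ f(x)=\begin{cases}\infty\cdot\sign(v_j\cdot x) & \text{if $j$ is the first index with $v_j\cdot x\neq0$}\\ w\cdot x & \text{if there is no such index.}\end{cases} \]
These are exactly the linear extended functions, and the parameters are unique \citep[Propositions 2.7 and 2.8]{waggoner2021linear}.
The number $t$ is the \emph{rank}.
The parameters of rank $t$ form a smooth manifold in $(\reals^d)^{t+1}$ of dimension
\[ \nu(d,t)=\sum_{j=1}^t(d-j)+(d-t)\leq\binom d2+1, \]
with equality when $t=d-1$.

An \emph{affine extended function} has the form $h(x)=f(x-x_0)+\beta$, with $f$ linear extended and $\beta\in\reals$.
Equivalently, $h(x)=\infty\cdot\sign(v_j\cdot x-b_j)$ for the first $j$ with $v_j\cdot x\neq b_j$, and $h(x)=w\cdot x+\gamma$ if there is none.
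Its parameters, again unique, are those of $f$ along with the real \emph{offsets} $b_1,\dots,b_t$ and \emph{constant} $\gamma$.
Such functions are convex.

If $g(x_0)\in\reals$, a linear extended $f$ is an \emph{extended subgradient} of $g$ at $x_0$ when $g(x)\geq g(x_0)+f(x-x_0)$ for all $x$.
We use two results of \citet[Propositions 3.2 and 3.7]{waggoner2021linear}: every convex $g:\reals^d\to\extreals$ has an extended subgradient wherever it is finite, and is the pointwise supremum of its affine extended minorants.

\paragraph{Counting parameters.}
We identify a family of linear or affine extended functions with its set of parameters, treating each rank separately.
Lower bounds will be stated for Hausdorff dimension.
Upper bounds will use the following property, which implies that both Hausdorff and packing dimension are at most $k$.

\begin{definition}[Small]
  A subset of a Euclidean space is \emph{$k$-small} if it is a countable union of sets, each of which can be covered by $O(\delta^{-k})$ balls of radius $\delta$ as $\delta\to0$.
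\end{definition}

Being $k$-small is preserved by subsets, countable unions, and locally Lipschitz images.
If $A$ is $k$-small, then $A\times\reals^j$ is $(k+j)$-small.

For the lower bounds, we use that \emph{a semialgebraic map does not increase Hausdorff dimension}.
Indeed, its domain splits into finitely many $C^1$ submanifolds on each of which the map is $C^1$, hence locally Lipschitz \citep[Chapter 7]{dries1998tame}.
By the Tarski--Seidenberg theorem, this applies to any map whose graph is defined by a first-order formula over the ordered field $\reals$.

\section{Faces of convex sets}\label{sec:faces}
Let $K\subseteq\reals^d$ be nonempty, closed, and convex.
For a unit vector $v$, let $K(v)$ be the set of maximizers of $v\cdot x$ over $K$.
If $K(v)\neq\emptyset$, call $v$ a \emph{normal} of $K$.
The \emph{direction} of a nonempty convex set $F$ is the linear span of $F-F$, and we write $D(v)$ for the direction of $K(v)$.

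\begin{definition}[Thin]
  A normal $v$ of $K$ is \emph{thin} if $\dim K(v)\leq d-2$.
\end{definition}

Only countably many normals are not thin.
If $K$ has empty interior there are at most two.
Otherwise, the relative interiors of the facets are disjoint and relatively open in the boundary of $K$.

For the cylinder $K=(\text{disk})\times\reals^{d-2}$, choosing a thin normal $v$ takes one parameter, and each vector of $D(v)$ takes $d-2$ more.
We show next that no convex set exceeds this count.

\begin{proposition}[Tuples of face directions]\label{prop:tuples}
  Let $K\subseteq\reals^d$ be nonempty, closed, and convex, with $d\geq2$. For each $r\geq1$, the set
  \[ T_r=\{(v,u_1,\dots,u_r)\st v\text{ is a thin normal of }K,\ u_1,\dots,u_r\in D(v)\} \]
  is $(r(d-2)+1)$-small.
\end{proposition}
\begin{proof}
  Given a normal $v$, replacing $K$ by $K\cap RB$ leaves $D(v)$ unchanged for all large integers $R$.
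  So we may assume $K$ is compact.
  Since $D(v)$ is the union of the positive integer multiples of $K(v)-K(v)$, we may also restrict to $u_i\in K(v)-K(v)$.

  Let $n=d-1$.
  After one of finitely many signed permutations of the coordinates, $v$ is a positive multiple of $(y,1)$, where $y\in\reals^n$ and $|y|\leq\sqrt n$.
  The function $\varphi(y)=\max_{p\in K}p\cdot(y,1)$ is convex and Lipschitz.
  Its ordinary subdifferential $\partial\varphi(y)$ is the projection of $K(v)$ to the first $n$ coordinates \citep[Corollary 23.5.3 and Theorem 23.9]{rockafellar1970convex}.
  In particular, it has empty interior when $v$ is thin.
  Each $u_i$ is orthogonal to $v$, so $u_i=(\xi_i,-y\cdot\xi_i)$ for some $\xi_i\in\partial\varphi(y)-\partial\varphi(y)$.
  Thus $(v,u_1,\dots,u_r)$ is a smooth function of $(y,\xi_1,\dots,\xi_r)$, and Lemma \ref{lemma:cover}, next, finishes the proof.
\end{proof}

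\begin{lemma}[Covering]\label{lemma:cover}
  Let $n,r\geq1$, let $\varphi:\reals^n\to\reals$ be convex and $L$-Lipschitz, and let $Y$ be the set of $y\in RB$ at which $\partial\varphi(y)$ has empty interior. Then
  \[ T=\{(y,\xi_1,\dots,\xi_r)\st y\in Y,\ \xi_1,\dots,\xi_r\in\partial\varphi(y)-\partial\varphi(y)\} \]
  can be covered by $O(\delta^{-(r(n-1)+1)})$ balls of radius $\delta$.
\end{lemma}

The proof descends from the cap covering of \citet{ewald1970directions}, and its third step is an engulfing argument of the kind used for sections of convex functions \citep{caffarelli1996real}.
The usual cap covering fixes the height of the caps.
Here we fix their \emph{inradius} and let the height vary.
This bounds the volume of each cap as well as the total volume, and the individual bound is what improves the exponent.

\begin{proof}
  Fix $\delta\in(0,1)$. Implicit constants depend only on $n,r,L,R$.

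  \emph{Step 1: thickening the subdifferentials.}
  Let $\Phi(y)=\varphi(y)+\frac12|y|^2$. Its convex conjugate $\Phi^*$ is finite everywhere. For $\eta\geq0$, define
  \[ \Gamma_y(x)=\Phi^*(x)+\Phi(y)-x\cdot y,\qquad S(y,\eta)=\{x\st\Gamma_y(x)\leq\eta\}. \]
  Each $\Gamma_y$ is convex and nonnegative, and $S(y,0)=y+\partial\varphi(y)$.
  Expanding the conjugate gives
  \[ \Gamma_y(y+a)=\sup_u\left\{a\cdot u-\tfrac12|u|^2-\bigl(\varphi(y+u)-\varphi(y)\bigr)\right\}. \]
  For $p\in\partial\varphi(y)$ we have $p\cdot u\leq\varphi(y+u)-\varphi(y)\leq L|u|$.
  So $\frac12\max\{|a|-L,0\}^2\leq\Gamma_y(y+a)\leq\frac12|a-p|^2$, which gives
  \begin{equation}\label{eqn:sandwich}
    y+p+\sqrt{2\eta}\,B\ \subseteq\ S(y,\eta)\ \subseteq\ y+(L+\sqrt{2\eta})B.
  \end{equation}

  Let $y\in Y$.
  Because $\Gamma_y$ is convex, the inradius of $S(y,\eta)$ is concave in $\eta$, hence continuous for $\eta>0$.
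  It tends to $0$ as $\eta\to0$, since the compact sets $S(y,\eta)$ decrease to $S(y,0)$, which has empty interior.
  By (\ref{eqn:sandwich}), it is at least $\delta$ when $\eta=\delta^2/2$.
  So we can choose $\eta_y\in(0,\delta^2/2]$ such that $S_y:=S(y,\eta_y)$ has inradius exactly $\delta$.
  All of the $S_y$ lie in the ball $(R+L+1)B$.

  By John's theorem \citep{john1948extremum}, there are a point $c_y$ and an origin-centered ellipsoid $E_y$ with $c_y+E_y\subseteq S_y\subseteq c_y+nE_y$.
  The shortest semi-axis of $E_y$ is at most $\delta$ and the others are $O(1)$, so
  \begin{equation}\label{eqn:each}
    \vol(S_y)=O(\delta).
  \end{equation}
  Call $C_y=c_y+\frac12E_y$ the \emph{core} of $y$. Its volume is at least $(2n)^{-n}\vol(S_y)$.

  \emph{Step 2: selecting disjoint cores.}
  Choose $y_1\in Y$ with $\eta_{y_1}\geq\frac12\sup_{y\in Y}\eta_y$.
  Assign to $y_1$ every $y$ whose core meets $C_{y_1}$, remove those points from consideration, and repeat with the rest.
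  The selected cores are disjoint, lie in a fixed ball, and have volume at least a constant times $\delta^n$.
  So the process stops, having selected finitely many points $y_i$ with
  \begin{equation}\label{eqn:total}
    \sum_i\vol(S_{y_i})=O(1).
  \end{equation}
  Every $y\in Y$ is assigned to some $y_i$ with $C_y\cap C_{y_i}\neq\emptyset$ and $\eta_y\leq2\eta_{y_i}$.

  \emph{Step 3: engulfing.}
  Let $\lambda=6n+4$ and $W_i=\lambda(S_{y_i}-S_{y_i})$.
  We claim that if $y$ is assigned to $y_i$, then
  \begin{equation}\label{eqn:engulf}
    |y-y_i|\leq2\delta\qquad\text{and}\qquad\partial\varphi(y)-\partial\varphi(y)\subseteq W_i.
  \end{equation}
  Take $x\in C_y\cap C_{y_i}$ and let $\bar y=\frac12(y+y_i)$. The first claim follows from
  \[ \tfrac14|y-y_i|^2\leq\Phi(y)+\Phi(y_i)-2\Phi(\bar y)=\Gamma_y(x)+\Gamma_{y_i}(x)-2\Gamma_{\bar y}(x)\leq\eta_y+\eta_{y_i}\leq\delta^2. \]
  For the second, consider the \emph{affine} function $\ell=\Gamma_{y_i}-\Gamma_y$.
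  It satisfies $\ell(x)\leq\eta_{y_i}$, and $\ell\geq-\eta_y$ throughout $S_y$.
  Given $x_1\in S(y,0)$, let $x_2=x-\theta(x_1-x)$ with $\theta=\frac1{2n+1}$. Then
  \[ x_2-c_y=(1+\theta)(x-c_y)-\theta(x_1-c_y)\in\left(\tfrac{1+\theta}2+n\theta\right)E_y=E_y, \]
  so $x_2\in S_y$. Using $\Gamma_y(x_1)=0$, we get
  \[ \Gamma_{y_i}(x_1)=\ell(x_1)=\frac{(1+\theta)\ell(x)-\ell(x_2)}{\theta}\leq(2n+2)\eta_{y_i}+(2n+1)\eta_y\leq\lambda\eta_{y_i}. \]
  Fix $x_0\in S(y_i,0)$. Convexity of $\Gamma_{y_i}$ now gives $x_0+\frac1\lambda(x_1-x_0)\in S_{y_i}$.
  So $S(y,0)$ lies in a translate of $\lambda S_{y_i}$, which proves (\ref{eqn:engulf}).

  \emph{Step 4: counting.}
  The convex set $W_i$ satisfies $\delta B\subseteq W_i\subseteq2n\lambda E_{y_i}$.
  The balls of radius $\delta/2$ around a $\delta$-separated subset of $W_i$ have disjoint interiors and lie in $2W_i$.
  So $W_i$ can be covered by $O(\vol(S_{y_i})/\delta^n)$ balls of radius $\delta$.
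  By (\ref{eqn:engulf}), $T$ lies in the union of the sets $(y_i+2\delta B)\times W_i^r$.
  Up to a constant, the number of balls needed for $T$ is therefore at most
  \[ \sum_i\left(\frac{\vol(S_{y_i})}{\delta^n}\right)^r\leq\delta^{-nr}\Bigl(\max_i\vol(S_{y_i})\Bigr)^{r-1}\sum_i\vol(S_{y_i})=O(\delta^{-nr+r-1}), \]
  by (\ref{eqn:each}) and (\ref{eqn:total}).
\end{proof}

A tuple of vectors carries more information than its span or its orthonormalization.
The next observation lets us subtract the excess.

\begin{observation}[Cancellation]\label{obs:cancel}
  Let $k\geq0$ and let $U\subseteq\reals^j$ be nonempty and open. If $A\times U$ is $(k+j)$-small, then $A$ is $k$-small.
\end{observation}
\begin{proof}
  Write $A\times U=\bigcup_iX_i$, with each $X_i$ covered by $O(\delta^{-k-j})$ balls of radius $\delta$.
  For positive integers $q$, let $A_{iq}$ be the set of $a\in A$ whose slice $\{u\st(a,u)\in X_i\}$ has outer Lebesgue measure above $1/q$.
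  These countably many sets cover $A$.
  Take points of $A_{iq}$ at pairwise distances greater than $2\delta$.
  Each of their slices needs at least a constant times $\delta^{-j}/q$ of the balls, and no ball meets two of the slices.
  So there are $O(\delta^{-k})$ such points, and a maximal set of them gives the required cover of $A_{iq}$.
\end{proof}

We can now answer the classical question.
Regard the Grassmannian of $r$-dimensional subspaces as a smooth manifold in a Euclidean space, for example via projection matrices.

\begin{theorem}[Directions of faces]\label{thm:faces}
  Let $1\leq r\leq d-2$ and $k=r(d-r-2)+1$.
  \begin{enumerate}
    \item For every convex body $K\subseteq\reals^d$, the following sets are $k$-small: (a) the directions of $r$-dimensional convex subsets of the boundary that lie in no facet; and (b) the directions of $r$-dimensional faces, exposed or not.
    \item For some convex body $K\subseteq\reals^d$, both sets have Hausdorff dimension $k$.
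  \end{enumerate}
\end{theorem}
\begin{proof}
  (1) Every convex subset of the boundary lies in some $K(v)$, and in case (a) this $v$ is thin.
  So consider the $r$-dimensional subspaces that lie in $D(v)$ for some thin $v$.
  After a permutation of coordinates, each is the row space of an $r\times d$ matrix $(I,X)$.
  Fix the permutation and let $A$ be the set of these $X$.
  For every invertible $r\times r$ matrix $Z$, the rows of $(Z,ZX)$ also lie in $D(v)$, and they determine $(X,Z)$ smoothly.
  So $A\times\mathrm{GL}_r(\reals)$ is a locally Lipschitz image of a subset of $T_r$.
  By Proposition \ref{prop:tuples} and Observation \ref{obs:cancel}, $A$ is $(r(d-2)+1-r^2)$-small. This proves (a).

  For (b), it remains to treat the $r$-dimensional faces of each of the countably many facets.
  If $r=d-2$, there are countably many such faces.
  Otherwise, apply induction on $d$ to each facet.

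  (2) Lemma \ref{lemma:graph}, next, gives a compact $\Sigma\subseteq[0,1]$ and a continuous map $c$ from $\Sigma$ to the $r$-dimensional subspaces of $\reals^{d-2}$ whose graph has Hausdorff dimension $k$.
  We can take its range to be a small neighborhood of $\reals^r\times\{0\}$, so that each $c(s)$ contains a unique vector whose first $r$ coordinates are $(1,0,\dots,0)$.
  In coordinates $(x,y,z)\in\reals\times\reals\times\reals^{d-2}$, define the $r$-dimensional compact convex sets
  \[ F_s=\{(s(2+z_1),\ s^2(2+z_1),\ z)\st z\in c(s),\ |z|\leq1\}. \]
  Their union over $s\in\Sigma$ is compact. Let $K_0$ be its convex hull.
  On $F_{s'}$, the affine function $y-2sx+s^2(2+z_1)$ equals $(s-s')^2(2+z_1)$.
  This is nonnegative and vanishes only when $s'=s$, so $F_s$ is an exposed face of $K_0$.

  The convex body $K=K_0+B$ has a translate of each $F_s$ as an exposed face.
  It has only one normal at each boundary point, so none of these faces lies in a facet.
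  Finally, the direction of $F_s$ is $\{(sz_1,s^2z_1,z)\st z\in c(s)\}$.
  From it we recover $c(s)$ by projection, and $s$ as the $x$-coordinate of any of its vectors with $z_1=1$.
  So a semialgebraic map takes the set of these directions onto the graph of $c$, and the set has dimension at least $k$.
\end{proof}

The existence of continuous maps with full-dimensional graphs is well known; see \citet{balka2016hausdorff} for much stronger results. We include a short construction.

\begin{lemma}\label{lemma:graph}
  Let $M$ be a nonempty smooth $N$-dimensional submanifold of a Euclidean space.
  There are a compact $\Sigma\subseteq[0,1]$ and a continuous $c:\Sigma\to M$ whose graph has Hausdorff dimension $N+1$.
\end{lemma}
\begin{proof}
  If $N=0$, take a constant map on $[0,1]$.
  Otherwise $M$ contains a bi-Lipschitz copy of $[0,1]^N$, so it suffices to map into this cube.
  We specify the binary digits of numbers $s,a_1,\dots,a_N$.
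  In positions $4,16,64,\dots$, all digits are zero.
  In positions $8,32,128,\dots$, the digits of the $a_i$ are zero, while those of $s$ list all of the digits of $a_1,\dots,a_N$ in some fixed order.
  All other digits are free.

  Every expansion has infinitely many zeros, so $s$ determines its digits, and hence all of the free digits.
  The map from the free digits to $s$ is thus a continuous injection on a compact space.
  So its image $\Sigma$ is compact and $c(s)=(a_1,\dots,a_N)$ is continuous.
  Choosing the free digits by fair coins gives a probability measure on the graph.
  It assigns mass at most $2^{-(N+1)(j-\log_2j)}$ to each half-open dyadic cube of side $2^{-j}$.
  By the mass distribution principle, the graph has dimension $N+1$.
\end{proof}

\section{Extended subgradients}\label{sec:subgrad}

\begin{definition}[Sufficient family]
  A family of linear extended functions is \emph{sufficient} for $g:\reals^d\to\extreals$ if, for every $x$ with $g(x)\in\reals$, it contains at least one extended subgradient of $g$ at $x$.
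\end{definition}

The family may depend on $g$ arbitrarily, and no regularity is asked of the choice of subgradients.

\begin{theorem}[Parameters for subgradients]\label{thm:subgrad}
  Let $d\geq2$ and $P(d)=\max\{d,\binom{d-2}2+2\}$.
  \begin{enumerate}
    \item Every convex $g:\reals^d\to\extreals$ has a $P(d)$-small sufficient family.
    \item There is a convex $g$, finite and continuous on a convex body in $\reals^d$ and equal to $\infty$ outside it, for which every sufficient family has Hausdorff dimension at least $P(d)$.
  \end{enumerate}
\end{theorem}

\subsection{The upper bound}
We first count the linear extended functions that begin with a thin normal and then stay parallel to its face.

\begin{lemma}\label{lemma:frames}
  Let $K\subseteq\reals^d$ be nonempty, closed, and convex, and let $0\leq t\leq d-2$.
  Let $\mathcal A_t$ be the family of linear extended functions $[v,e_1,\dots,e_t;w]$ such that $v$ is a thin normal of $K$ and $e_1,\dots,e_t,w\in D(v)$.
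  Then $\mathcal A_t$ is $(\nu(d-2,t)+1)$-small.
\end{lemma}
\begin{proof}
  For $t=0$ this is Proposition \ref{prop:tuples} with $r=1$.
  Otherwise, take $(v,u_1,\dots,u_{t+1})\in T_{t+1}$ with $u_1,\dots,u_t$ linearly independent.
  The Gram--Schmidt process writes
  \[ u_i=\sum_{j\leq i}a_{ij}e_j\quad(i\leq t),\qquad u_{t+1}=w+\sum_{j\leq t}a_{t+1,j}e_j, \]
  with the $e_j$ orthonormal, $w$ orthogonal to them, and $a_{ii}>0$ for $i\leq t$.
  All of these depend smoothly on the $u_i$.
  The coefficients range freely over an open set $U$ of dimension $\binom{t+1}2+t$.
  So $\mathcal A_t\times U$ is a locally Lipschitz image of a subset of $T_{t+1}$.
  Proposition \ref{prop:tuples} and Observation \ref{obs:cancel} give the exponent
  \[ (t+1)(d-2)+1-\binom{t+1}2-t=\nu(d-2,t)+1.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subgrad}(1)]
  Set $P(1)=1$ and induct on $d$.
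  For $d=1$, the family of all linear extended functions is $1$-small.
  Now let $d\geq2$, let $K=\cl{\effdom g}$, and suppose $g(x_0)\in\reals$.

  If $x_0\in\inter K=\inter{\effdom g}$, every extended subgradient at $x_0$ has rank zero, since positive rank would force $g=\infty$ on an open halfspace with $x_0$ on its boundary.
  The functions of rank zero form a $d$-small family.

  Otherwise, $x_0\in K(v)$ for some normal $v$.
  Let $f'=[e_1,\dots,e_t;w]$, with parameters in $D(v)$, be any extended subgradient at $x_0$ of the restriction of $g$ to the affine hull of $K(v)$.
  We claim that $f=[v,e_1,\dots,e_t;w]$ is an extended subgradient of $g$ at $x_0$.
  Only points $x\in K$ need checking, and they have $v\cdot(x-x_0)\leq0$.
  If this inequality is strict, then $f(x-x_0)=-\infty$.
  If not, then $x\in K(v)$ and $f(x-x_0)=f'(x-x_0)$. This proves the claim.

  If $v$ is thin, then $f\in\bigcup_t\mathcal A_t$, which is $(\binom{d-2}2+2)$-small by Lemma \ref{lemma:frames}.
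  For each of the countably many other normals, induction lets us choose $f'$ from a $P(d-1)$-small family depending only on $v$.
  Prefixing the fixed vector $v$ preserves smallness, and $P(d-1)\leq P(d)$.
  The union of all of these families is sufficient and $P(d)$-small.
\end{proof}

\subsection{The lower bound}
For $a\in\reals^t$, define the nested radical
\[ \psi(a)=\sqrt{a_t+\sqrt{a_{t-1}+\cdots+\sqrt{a_1}}}\,, \]
with $\psi(a)=-\infty$ if some radicand is negative.

\begin{observation}\label{obs:radical}
  The function $\psi$ is concave and nondecreasing in each coordinate.
  The set where it is finite is closed and contains the nonnegative orthant, and $\psi$ is continuous and nonnegative on that set.
  If $a\neq0$ and its first nonzero coordinate is positive, then $\psi(\varepsilon a)/\varepsilon\to\infty$ as $\varepsilon\downarrow0$.
\end{observation}

The first two sentences follow by induction on $t$, as the square root is concave, increasing, and continuous.
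For the last, let $a_j>0$ be the first nonzero coordinate.
At $\varepsilon a$, the $j$th radical from the inside equals $\sqrt{\varepsilon a_j}$, whose ratio to $\varepsilon$ tends to $\infty$.
Adding $\varepsilon a_{j+1}$ and taking a square root preserves this property, and so on outward.

The next proposition joins a continuous family of radicals into one function.
Write points of $\reals^{m+2}$ as $(x,y,z)$ with $z\in\reals^m$, and let
\[ n_s=\frac{(2s,-1,0)}{\sqrt{1+4s^2}}, \]
the outer normal of the set $\{y\geq x^2\}$ at the points $(s,s^2,z)$.

\begin{proposition}[Prescribing subgradients]\label{prop:prescribe}
  Let $1\leq t\leq m$ and let $\Sigma\subseteq[0,1]$ be nonempty and compact.
  For $s\in\Sigma$, let $f_s=[e_1(s),\dots,e_t(s);w(s)]$ be a linear extended function on $\reals^m$ whose parameters are continuous in $s$.
  Then there is a convex $g$, finite and continuous on a convex body in $\reals^{m+2}$ and $\infty$ outside it, with the following property.
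  For each $s\in\Sigma$, $g$ is finite at $p_s=(s,s^2,0)$, and every extended subgradient $f$ of $g$ at $p_s$ satisfies: (a) $f(0,0,z)=f_s(z)$ for all $z$; and (b) the first vector of $f$ is $n_s$.
\end{proposition}
\begin{proof}
  Let $c(s)$ be the tuple of parameters of $f_s$.
  Choose a continuous, concave, nondecreasing $\omega:[0,\infty)\to[0,\infty)$ such that
  \begin{equation}\label{eqn:modulus}
    \omega(0)=0,\qquad\omega(\tau)\geq\sqrt\tau,\qquad|c(s)-c(s')|\leq\omega\bigl((s-s')^2\bigr).
  \end{equation}
  To obtain one, note that $\tau\mapsto\max\{|c(s)-c(s')|\st(s-s')^2\leq\tau\}$ is bounded, nondecreasing, and tends to $0$ with $\tau$. Take its least concave majorant and add $\sqrt\tau$.

  On the compact convex set $\Omega=\{(x,y,z)\st x^2\leq y\leq2,\ |z|\leq1\}$, define
  \begin{align*}
    \omega_s&=\omega(y-2sx+s^2)=\omega\bigl((y-x^2)+(x-s)^2\bigr),\\
    g_s(x,y,z)&=w(s)\cdot z-\omega_s-\psi\bigl(\omega_s-e_1(s)\cdot z,\ \dots,\ \omega_s-e_t(s)\cdot z\bigr).
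  \end{align*}
  Let $g=\sup_{s\in\Sigma}g_s$ on $\Omega$, and $g=\infty$ elsewhere.

  Each $\omega_s$ is concave, and $\psi$ is concave and nondecreasing. So each $g_s$ is convex, and so is $g$.
  The set $G\subseteq\Omega$ where all of the $g_s$ are finite is closed and convex.
  It contains a neighborhood of $(0,1,0)$, where $\omega_s\geq\sqrt{y-x^2}\geq|z|$ for every $s$.
  The map $(s,p)\mapsto g_s(p)$ is continuous on the compact set $\Sigma\times G$.
  So $g$ is finite and continuous on the convex body $G$, and $\infty$ outside it.

  Next we compute $g$ at $(s,s^2,z)$, for $s\in\Sigma$ and $|z|\leq1$.
  There $\omega_s=0$, while $\omega_{s'}\geq|c(s)-c(s')|$ by (\ref{eqn:modulus}). Hence
  \[ w(s')\cdot z-\omega_{s'}\leq w(s)\cdot z\qquad\text{and}\qquad\omega_{s'}-e_j(s')\cdot z\geq-e_j(s)\cdot z. \]
  Monotonicity of $\psi$ gives $g_{s'}\leq g_s$ at this point, so
  \begin{equation}\label{eqn:slice}
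    g(s,s^2,z)=w(s)\cdot z-\psi\bigl(-e_1(s)\cdot z,\dots,-e_t(s)\cdot z\bigr).
  \end{equation}
  In particular $g(p_s)=0$.
  Any extended subgradient $f$ at $p_s$ therefore satisfies
  \begin{equation}\label{eqn:quotient}
    f(u)\leq g(p_s+\varepsilon u)/\varepsilon\qquad\text{for all $u$ and all $\varepsilon>0$.}
  \end{equation}

  For (a), take $u=(0,0,z)$ and let $\varepsilon\downarrow0$.
  If $f_s(z)=-\infty$, then (\ref{eqn:slice}), (\ref{eqn:quotient}), and Observation \ref{obs:radical} give $f(u)=-\infty$.
  If $f_s(z)$ is finite, then every $e_j(s)\cdot z$ is zero, and they give $f(u)\leq w(s)\cdot z=f_s(z)$.
  So $f(0,0,z)\leq f_s(z)$ for all $z$.
  Both sides are odd functions of $z$, so they are equal.

  For (b), take $u=(\xi,\zeta,z)$ with $n_s\cdot u<0$, that is, $\zeta-2s\xi>0$.
  At the point $p_s+\varepsilon u$ we have $y-x^2=\varepsilon(\zeta-2s\xi)-\varepsilon^2\xi^2\geq\kappa\varepsilon$, for some $\kappa>0$ and all small $\varepsilon$.
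  For small $\varepsilon$, this point is thus in $\Omega$ and has $\omega_{s'}\geq\sqrt{\kappa\varepsilon}\geq\varepsilon|z|$ for every $s'\in\Sigma$.
  All arguments of $\psi$ are then nonnegative, so
  \[ g(p_s+\varepsilon u)\leq\varepsilon|z|\max_{s'}|w(s')|-\sqrt{\kappa\varepsilon}. \]
  By (\ref{eqn:quotient}), $f=-\infty$ on the open halfspace $\{u\st n_s\cdot u<0\}$.
  So $f$ has positive rank, and its first vector $v_1$ is such that $\{u\st v_1\cdot u>0\}$ misses that halfspace. This forces $v_1=n_s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subgrad}(2)]
  If $d\leq5$, then $P(d)=d$. Take $g(x)=|x|^2$ on $B$.
  At each interior point $x$, the only extended subgradient is the gradient $2x$, so every sufficient family has dimension at least $d$.

  If $d\geq6$, let $m=d-2$.
  Apply Lemma \ref{lemma:graph} to the manifold of linear extended functions of rank $m-1$ on $\reals^m$, which has dimension $\binom m2+1$.
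  We obtain a continuous map $s\mapsto f_s$ whose graph has dimension $\binom m2+2=P(d)$.
  Let $g$ be given by Proposition \ref{prop:prescribe}.

  Consider the partial map that sends a linear extended $f$ with first vector $n_s$, $s\in\reals$, to the pair $(s,f')$, where $f'(z)=f(0,0,z)$ for all $z$.
  For each pair of ranks, this is a first-order condition on the parameters, so the map is semialgebraic.
  By Proposition \ref{prop:prescribe}, the image of any sufficient family contains the graph of $s\mapsto f_s$.
  So the family has Hausdorff dimension at least $P(d)$.
\end{proof}

\paragraph{When $d$ parameters suffice.}
Some irregularity in this example is unavoidable.
If a convex $g$ is semialgebraic, then so is the relation ``$f$ is an extended subgradient at $x$.''
Definable choice \citep[Chapter 6]{dries1998tame} gives a semialgebraic selection, whose image has dimension at most $d$.
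The same bound holds for every convex $g$ whose effective domain is a polytope.
Fix a normal $v_F$ exposing each proper face $F$.
In the relative interior of $F$, the proof of Theorem \ref{thm:subgrad}(1) gives extended subgradients of the form $[v_F;w]$.

\paragraph{Scoring rules on general type spaces.}
The polytope case explains why the quadratic count does not appear for proper scoring rules on the simplex.
\citet{waggoner2021linear} asks for an extension of his constructions to the general type spaces of \citet{frongillo2021general}, and there it does appear.
Suppose each report $p$ in a convex type space $G$ is assigned an affine extended score $h_p$, with $h_p(p)\in\reals$.
Truthfulness means $h_p(q)\leq h_q(q)$ for all $p,q\in G$.
The linear part of $h_p$ is then an extended subgradient at $p$ of the surplus $g(q)=h_q(q)$, taken to be $\infty$ outside $G$.
So by Theorem \ref{thm:subgrad}(2), there are a compact convex type space in $\reals^d$ and a continuous convex surplus for which every such truthful menu $\{h_p\st p\in G\}$ has dimension at least $P(d)$.

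\section{Suprema of affine extended functions}\label{sec:sup}
A proper lower semicontinuous convex function is the supremum of countably many affine functions, a family of dimension zero.
The benefit of affine extended functions is that they represent \emph{every} convex function.
This section finds the exact cost of that generality.

\begin{theorem}[Parameters for suprema]\label{thm:sup}
  Let $d\geq2$ and $Q(d)=\binom{d-1}2+1$.
  \begin{enumerate}
    \item Every convex $g:\reals^d\to\extreals$ is the pointwise supremum of a $Q(d)$-small family of affine extended functions.
    \item There is a convex $g:\reals^d\to\{0,\infty\}$ such that every family of affine extended functions with pointwise supremum $g$ has Hausdorff dimension at least $Q(d)$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (1) Set $Q(0)=Q(1)=0$ and induct on $d$.
  If $d=0$ or $g$ is identically $\infty$, use the rational constants below $g$.
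  Otherwise let $K=\cl{\effdom g}$.
  We need a $Q(d)$-small family of minorants of $g$ that contains, for each $x_0$ and each real $\alpha<g(x_0)$, some $h$ with $h(x_0)>\alpha$.

  First consider $x_0\notin K$.
  By strict separation, there are a unit vector $v$ and a real $b$ with $v\cdot x<b<v\cdot x_0$ for all $x\in K$.
  The function $h(x)=\infty\cdot\sign(v\cdot x-b)$ minorizes $g$ and equals $\infty$ near $x_0$.
  By the Lindel\"of property, countably many such functions handle all $x_0\notin K$.

  Second, consider $x_0\in\inter K$.
  Since $\alpha<g(x_0)<\infty$, there is an extended subgradient at $x_0$, necessarily of rank zero.
  It gives a finite affine minorant $h$ with $h(x_0)>\alpha$.
  The sets $\{(x,\alpha)\st h(x)>\alpha\}$ are open, so again countably many such $h$ suffice.

  Finally, let $x_0\in K(v)$ for a normal $v$, and let $b=v\cdot x_0$.
  Suppose $h'$ is an affine extended minorant of $g$ on the affine hull of $K(v)$.
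  Write it using vectors $e_1,\dots,e_t,w\in D(v)$, offsets $b_1,\dots,b_t$, and a constant $\gamma$.
  Prefixing the vector $v$ and the offset $b$ gives an affine extended $h$ on $\reals^d$.
  It agrees with $h'$ on $K(v)$ and is $-\infty$ on the rest of $K$, so it minorizes $g$.

  For each of the countably many normals that are not thin, induction supplies a $Q(d-1)$-small family of such $h'$, and $Q(d-1)\leq Q(d)$.
  This finishes the case $d=1$, which has no thin normals.

  If $v$ is thin, the supremum characterization gives some $h'$ with $h'(x_0)>\alpha$.
  After lowering $\gamma$ slightly, we may assume it is rational.
  The linear part of $h$ lies in the family $\mathcal A_t$ of Lemma \ref{lemma:frames}.
  The offset $b$ equals $\max_{x\in K\cap RB}v\cdot x$ for some integer $R$, so it is one of countably many Lipschitz functions of $v$.
  The other offsets add $t$ parameters.
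  So, with $m=d-2$, these $h$ form a family that is small with exponent
  \[ \nu(m,t)+1+t=\sum_{j=1}^t(m-j)+m+1\leq\binom{m+1}2+1=Q(d). \]

  (2) Let $m=d-2$.
  For an orthonormal basis $e=(e_1,\dots,e_m)$ of $\reals^m$ and a point $a\in\reals^m$, let
  \[ Z(e,a)=\{z\in\reals^m\st[e_1,\dots,e_m;0](z-a)=-\infty\}. \]
  This is a \emph{semispace} in the sense of \citet{hammer1955maximal}: a maximal convex set omitting $a$.
  Indeed, if $z\neq a$ is outside it, then $2a-z$ is inside it, and $a$ is the midpoint of the two.
  The set also determines $(e,a)$.
  For $m\geq1$, its closure is the halfspace $\{z\st e_1\cdot z\leq e_1\cdot a\}$, and we can recurse on the boundary hyperplane.

  The pairs $(e,a)$ form a manifold of dimension $\binom m2+m=\binom{d-1}2$.
  Lemma \ref{lemma:graph} gives a map $s\mapsto(e(s),a(s))$ on a compact $\Sigma$ whose graph has dimension $Q(d)$. Let
  \[ G=\{(x,y,z)\st y>x^2\}\ \cup\ \{(s,s^2,z)\st s\in\Sigma,\ z\in Z(e(s),a(s))\}. \]
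  This set is convex, because the parabola is strictly convex and each semispace is convex.
  Let $g$ be $0$ on $G$ and $\infty$ elsewhere, and let $H$ be a family of affine extended functions with supremum $g$.

  Fix $s\in\Sigma$.
  The point $p=(s,s^2,a(s))$ is not in $G$, so some $h\in H$ has $h(p)>0$, while $h\leq0$ on $G$.
  Since $p\in\cl G$, this $h$ is not finite affine. Let $v_1$ and $b_1$ be its first vector and offset.
  Then $v_1\cdot q\leq b_1\leq v_1\cdot p$ for all $q\in G$.
  So $v_1$ is a normal of $\cl G=\{y\geq x^2\}$ at $p$, which means $v_1=n_s$.
  Furthermore, the convex set $\{z\st h(s,s^2,z)\leq0\}$ contains $Z(e(s),a(s))$ and omits $a(s)$.
  By maximality, it equals $Z(e(s),a(s))$.

  Now consider the partial map that sends $h$ to $(s,e,a)$ when the first vector of $h$ is $n_s$ and $\{z\st h(s,s^2,z)\leq0\}=Z(e,a)$.
  It is single-valued and semialgebraic, and the image of $H$ contains the graph of $s\mapsto(e(s),a(s))$.
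  So $H$ has Hausdorff dimension at least $Q(d)$.
\end{proof}

Two questions remain open.
The lower bounds rule out describing the required families by countably many Lipschitz maps in fewer than $P(d)$, respectively $Q(d)$, real variables.
The upper bounds control covering numbers, and I do not know whether Lipschitz maps in exactly that many variables always suffice.

The other question concerns intermediate regularity.
Semialgebraic convex functions need at most $d$ parameters for their subgradients, while continuous ones can need $P(d)$.
It would be interesting to know the exact count for convex functions that are H\"older continuous on their domain with a given exponent.

\end{document}
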